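\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}

\title{Finding Relevant Points Without Tracing the Decision Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training point of a nearest-neighbor classifier is \emph{relevant} when
deleting it alters the answer to some query. Eppstein (SOSA 2022) found all
such points by repeated inversions and extreme-point computations, starting
from a minimum spanning tree, and Flores-Velazco (ESA 2022) showed that one
arbitrary starting point is enough. Both proofs follow the search along the
components of the decision boundary. We give a much shorter proof for both
algorithms, valid in every dimension, for any number of classes, and without
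general position. Instead of studying the boundary, it looks at the output
point nearest to a query and observes that no training point of another class
can be nearer.
\end{abstract}

\section{Introduction}

A nearest-neighbor classifier stores a set $P$ of $n$ training points in
$\mathbb{R}^d$, each with a class, and answers a query with the class of the
closest stored point. Often only a small number $k$ of these points are
\emph{relevant}, meaning that the deletion of that one point would alter an
answer. Eppstein~\cite{Epp} proved that a simple algorithm outputs exactly the
relevant points, in time $O(n^2+k^2n)$ for fixed $d$, and that its output
answers every query as $P$ does. Flores-Velazco~\cite{Flo} removed the first
phase of the algorithm, and with it the $n^2$ term.

In both papers, most of the work goes into showing that no relevant point is
missed. Here we show that this takes only a few lines if one first proves
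that the output classifies correctly, and deduces from this that it contains
the relevant points.

\subsection{New results}

Call two training points \emph{enemies} if their classes differ. For $r\in P$,
let $S_r$ consist of $r$ and the images of its enemies under inversion in the
unit sphere around $r$. Let $N(r)$ be the set of enemies of $r$ whose images
are extreme points (convex hull vertices) of $S_r$. In this notation the two
known algorithms read as follows.

\begin{algorithm}[Eppstein; Flores-Velazco]\label{alg}
~
\begin{enumerate}
\item Initialize a set $R$ in one of two ways.
\begin{itemize}
\item Tree start~\cite{Epp}: compute a Euclidean minimum spanning tree of $P$,
and take both ends of each edge that joins two enemies.
\item Seed start~\cite{Flo}: choose any $s\in P$, and take $N(s)$.
\end{itemize}
\item While $R$ has an unprocessed point $r$, process it by adding $N(r)$ to $R$.
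\item Output $R$.
\end{enumerate}
\end{algorithm}

Our contribution is a new proof that this algorithm is correct
(Theorem~\ref{thm:main}). Given a query $x$, let $r$ be the nearest point
\emph{of the output}. Inversion around $r$ turns the ball of points nearer
to $x$ than $r$ into an open halfspace. If this halfspace contained a point of
$S_r$, it would contain an extreme point, and the algorithm would have output
something nearer to $x$ than $r$. So the ball contains no enemy of $r$, and
the class of $r$ is the right answer. This remains so after deleting any point
outside the output, so no such point is relevant.

The correctness proof below is self-contained, apart from two textbook facts
about convex hulls. The running times then follow, as in the earlier papers,
from published bounds for the subroutines. One of them, for $d=4$, needs a
small correction, explained in Section~\ref{sec:analysis}.

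\subsection{Related work}

Clarkson~\cite{Cla} gave an output-sensitive algorithm for relevant points in
fixed dimension, and Bremner et al.~\cite{Bre} achieved time $O(n\log k)$ for
two classes in the plane. Rohrer and Weber~\cite{RohWeb} studied the different
problem of finding a smallest subset that gives the same classification.

To show that nothing is missed, Eppstein divides the decision boundary into
components, uses mod-2 homology to prove that the spanning tree crosses each
one, and examines the links of $(d-2)$-dimensional Voronoi faces to move the
search from wall to wall~\cite[Lemmas 4 and 8--11]{Epp}. The simplest earlier
proof we know is that of Flores-Velazco. It avoids homology and shortens the
wall-to-wall step, but adds an argument that the search jumps between boundary
components along a path through a class region, and then concatenates such
paths~\cite[Lemmas 2--4 and Theorem 5]{Flo}. Our Lemma~\ref{lem:complete}
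replaces all of these steps, as well as the separate argument that the
irrelevant points can be deleted simultaneously~\cite[Theorem 1]{Epp}.

The other ingredients are known, and are proved here for completeness.
Lemmas~\ref{lem:inv}(b) and~\ref{lem:tree} are forms of Eppstein's Lemmas 3
and~1. Lemma~\ref{lem:sound} uses the sliding argument of his Lemma 6 and of
Flores-Velazco's Lemma 1; the latter credits the technique to Bremner et al.
Lemma~\ref{lem:inv}(a) is the familiar principle behind greedy routing in
Delaunay triangulations~\cite{BosMor}: a site that is not nearest to a target
has a neighbor that is nearer. The idea of certifying a discovered subset
through its own Voronoi cells also appears in work of Black and
So~\cite{BlaSo}, on recovering a hidden point set from nearest-neighbor queries.

\section{Preliminaries}

\subsection{Classifications and ties}

We assume that the training points are distinct and that at least two classes
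occur, since otherwise the classifier is constant. A nonempty set
$Q\subseteq P$ \emph{assigns} to a query $x$ the class of its nearest point in
$Q$, or all such classes in case of a tie. Two sets are \emph{equivalent} if
their assignments agree at every query. A point $p\in Q$ is \emph{relevant
in $Q$} if $Q\setminus\{p\}$ is not equivalent to $Q$.

For $p\ne q$, the function $|y-q|^2-|y-p|^2$ is affine in $y$ and positive at
$y=p$. Therefore:
\begin{itemize}
\item[($*$)] If $|x-p|\le|x-q|$, then $|y-p|<|y-q|$ for all $y=p+t(x-p)$ with
$0\le t<1$.
\end{itemize}

Call a query \emph{generic} if its distances to the points of $P$ are all
different. This excludes only finitely many hyperplanes. Equivalence need only
be checked at generic queries, because the region to which $Q$ assigns a given
class is the closure of its generic points. Indeed, this region is closed; and
if $p$ is a nearest point to $x$, then by ($*$) there are queries arbitrarily
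close to $x$ for which $p$ is the unique nearest point, and these can be
perturbed to be generic.

\subsection{Inversion and extreme points}

We use two facts about a finite set $S\subset\mathbb{R}^d$: every linear
function attains its maximum over $S$ at an extreme point, and a point of $S$
is extreme exactly when it is the unique maximizer of some linear
function~\cite{Gru}.

\begin{lemma}\label{lem:inv}
Let $r\in P$.
\begin{enumerate}
\item[(a)] If some enemy of $r$ is strictly closer than $r$ to a query $x$,
then so is some point of $N(r)$.
\item[(b)] An enemy $p$ of $r$ lies in $N(r)$ if and only if some closed ball
has $p$ and $r$ on its boundary and contains no other enemy of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Place the origin at $r$. An enemy $p$ inverts to $p^*=p/|p|^2$, and
\[
|x-p|^2-|x-r|^2=|p|^2\,(1-2x\cdot p^*).
\]
In (a), this shows that the linear function $y\mapsto 2x\cdot y$ exceeds $1$
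somewhere on $S_r$. It therefore exceeds $1$ at an extreme point. That point is
not the origin, so it is $q^*$ for some $q\in N(r)$, and $|x-q|<|x-r|$.

In (b), the identity shows that $x$ is the center of such a ball exactly when
$y\mapsto 2x\cdot y$ equals $1$ at $p^*$ and is less than $1$ on the rest of
$S_r$. If so, $p^*$ is extreme. Conversely, a linear function uniquely
maximized at $p^*$ is positive there, because $0\in S_r$, and can be scaled to
have value~$1$.
\end{proof}

\subsection{Minimum spanning trees}

\begin{lemma}\label{lem:tree}
If an edge of a Euclidean minimum spanning tree of $P$ joins enemies $p$ and
$r$, then $p\in N(r)$.
\end{lemma}

\begin{proof}
A third training point $q$ in the closed ball with diameter $pr$ would make
both $qp$ and $qr$ shorter than $pr$, and exchanging $pr$ for one of them would
give a shorter spanning tree. So there is no such point, and
Lemma~\ref{lem:inv}(b) applies.
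\end{proof}

\section{Correctness}

\subsection{Every point found is relevant}

\begin{lemma}\label{lem:sound}
If $p\in N(r)$, then $p$ is relevant in every $Q\subseteq P$ that contains $p$
and $r$.
\end{lemma}

\begin{proof}
Let $e(y)$ be the distance from $y$ to the nearest enemy of $p$ in $Q$. Let
$f(y)$ be the distance to the nearest point of $Q\setminus\{p\}$ in the class
of $p$, or $\infty$ if there is none. Let $x$ be the center of the ball from
Lemma~\ref{lem:inv}(b). The other points in the class of $p$ are enemies of
$r$, so they lie outside this ball. Thus $|y-p|<f(y)$ holds at $y=x$, and by
($*$) on the whole segment $px$.

The inequality $|y-p|<e(y)$ holds at $y=p$, but fails at $y=x$ because
$|x-r|=|x-p|$. Going from $p$ to $x$, let $z$ be the first point where it
fails. Then $e(z)=|z-p|<f(z)$, so for $y$ slightly before $z$,
\[
|y-p|<e(y)<f(y).
\]
At $y$, and at all queries near it, $Q$ assigns only the class of $p$, and
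$Q\setminus\{p\}$ does not assign that class.
\end{proof}

\subsection{No relevant point is missed}

\begin{lemma}\label{lem:complete}
Let $R\subseteq P$ be nonempty, with $N(r)\subseteq R$ for all $r\in R$. Then
every $Q$ with $R\subseteq Q\subseteq P$ is equivalent to $P$. In particular,
$R$ contains every point relevant in $P$.
\end{lemma}

\begin{proof}
Let $x$ be a generic query and let $r$ be its nearest point in $R$. No point of
$N(r)\subseteq R$ is closer to $x$ than $r$, so by Lemma~\ref{lem:inv}(a) no
enemy of $r$ is closer. Since $Q$ and $P$ both contain $r$, both assign to $x$
the class of $r$. For the last claim, given $p\in P\setminus R$, take
$Q=P\setminus\{p\}$.
\end{proof}

\begin{theorem}\label{thm:main}
With either start, the output $R$ of Algorithm~\ref{alg} is exactly the set of
points relevant in $P$. Moreover, $R$ is equivalent to $P$, and every point of
$R$ is relevant in $R$.
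\end{theorem}

\begin{proof}
The initial set is nonempty: a spanning tree must have an edge between two
classes, and $N(s)\ne\emptyset$ by Lemma~\ref{lem:inv}(a) with $x$ an enemy of
$s$. So Lemma~\ref{lem:complete} applies when the loop ends, and shows that
$R$ is equivalent to $P$ and contains all relevant points. Conversely, each
$p\in R$ belongs to some $N(r)$, by construction or by Lemma~\ref{lem:tree},
and so is relevant in $P$ by Lemma~\ref{lem:sound}.

In particular, the two starts give the same output. With the tree start, the
point $r$ just used itself lies in $R$, so Lemma~\ref{lem:sound} also applies
with $Q=R$.
\end{proof}

\section{Analysis}\label{sec:analysis}

We use the same subroutines as~\cite{Epp}. For at most $n$ points in
$\mathbb{R}^d$, of which at most $h\ge2$ are extreme, the following bounds are
known.

\begin{enumerate}
\item[(E1)] The extreme points can be found with $O(n)$ linear programs, each
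with $O(d)$ variables and $O(h)$ constraints, and $O(dnh)$ further
time~\cite{Cla,Ott}. For fixed $d$ each program takes time $O(h)$,
deterministically by Megiddo's method~\cite{Meg} or in expectation by
Seidel's~\cite{Sei}.
\item[(E2)] The extreme points can be found in time $O(n\log h)$ for
$d\le3$~\cite{ChaA}, and in time
$O\bigl(n(\log h)^{O(1)}+(nh)^{1-1/(\lfloor d/2\rfloor+1)}(\log n)^{O(1)}\bigr)$
for any fixed $d$~\cite{ChaB}.\footnote{Chan assumes general position.
Symbolic perturbation~\cite{EdeMuc} can supply it without changing which
points are extreme. Work in the affine hull with the centroid as origin, and
first replace each point $p$ by $p/(1-\delta|p|^2)$ for an infinitesimal
$\delta>0$. Extreme points stay extreme. Because the denominator is strictly
concave, every other point becomes a nonnegative combination of them with
total weight less than $1$, and is therefore interior. A still smaller generic
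perturbation preserves both properties.}
\item[(T)] A Euclidean minimum spanning tree can be found in time $O(dn^2)$ by
Jarn\'ik's algorithm. It can be found in expected time $O((n\log n)^{4/3})$ for
$d=3$, and in time $O(n^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$ for fixed
$d>3$ and $\varepsilon>0$~\cite{Aga,AgaMat}.
\end{enumerate}

\begin{theorem}\label{thm:simple}
For fixed $d$, Algorithm~\ref{alg} finds the $k$ relevant points in time
$O(n^2+k^2n)$ with the tree start and $O(k^2n)$ with the seed start. For
arbitrary $d$, it solves $O(kn)$ linear programs with $O(d)$ variables and
$O(k)$ constraints, and uses $O(dk^2n)$ further time, plus $O(dn^2)$ for the
tree start.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the algorithm builds at most $k+1$ sets $S_r$, each
in time $O(dn)$. By Lemma~\ref{lem:sound}, each has at most $k+1$ extreme
points. Apply (E1) and the first bound in (T).
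\end{proof}

\begin{theorem}\label{thm:fast}
With the seed start, Algorithm~\ref{alg} can be implemented in time
$O(kn\log k)$ for $d=3$, and in time
\[
O\Bigl(kn(\log k)^{O(1)}
+k(nk)^{1-\frac{1}{\lfloor d/2\rfloor+1}}(\log n)^{O(1)}\Bigr)
\]
for fixed $d>3$. The tree start adds expected time $O((n\log n)^{4/3})$ for
$d=3$, and time $O(n^{2-2/(\lceil d/2\rceil+1)+\varepsilon})$ for $d>3$.
\end{theorem}

\begin{proof}
Use the same count, with (E2) and the remaining bounds in (T).
\end{proof}

The bounds printed in~\cite{Epp,Flo} omit the term $kn(\log k)^{O(1)}$. For
$d\ge5$, Theorem~\ref{thm:fast} still gives exactly the bound of~\cite{Epp}:
this term is absorbed by the tree term when $k\le\sqrt n$, and by the other
displayed term when $k\ge\sqrt n$. For $d=4$, a term of order $kn$ cannot be
omitted for the algorithm as stated. Take $n$ collinear points in
$\Theta(n^{2/5})$ equal runs, alternating between two classes. Then
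$k=\Theta(n^{2/5})$ and the inversions alone take time $\Omega(n^{7/5})$,
whereas the bound without this term would be $O(n^{4/3+\varepsilon})$.

\end{document}
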